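\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theo]{Example}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\sprod}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\QED}{\hfill$\Box$}

\title[A cluster decomposition in light and heavy traffic]
{Fluid networks with heterogeneous sources:\\ a cluster decomposition in light and heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stationary workload of an open fluid network with arbitrary routing, driven by independent sources with stationary increments. Each source is assumed to satisfy a functional limit theorem with a non-degenerate self-similar limit, and a tightness condition for a single queue. The self-similarity indices lie in $(0,1)$ and may differ between sources, so that Brownian, heavy-tailed L\'evy and long-range dependent Gaussian inputs can be mixed. For generic service rates we prove, in light and in heavy traffic, that the nodes that are not identically empty split into clusters whose rescaled workloads converge to independent, strictly positive limits. A finite algorithm produces the clusters, their scales and their limit laws. The spare capacities may all be of the same order, so decoupling does not require separated loads. They may also be of several orders, provided the sources are external inputs that are asymptotically independent across time scales. For external inputs with distinct indices, each limit is an explicit linear combination of single-queue workloads. If these inputs are L\'evy processes, two nodes decouple if and only if they lie in different clusters.
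\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A buffer that receives a centered input $J(\cdot)$ with stationary increments, and that has spare capacity $c>0$, holds in equilibrium the workload
\[
\sup_{t\geqslant0}\bigl(J(0)-J(-t)-ct\bigr).
\]
If $J(\cdot)$ fluctuates by about $\sigma(T)$ over a period of length $T$, the relevant values of $t$ are of the order of the solution of $\sigma(T)=cT$. This \emph{relaxation time} is large in \emph{heavy traffic} ($c\to0$) and small in \emph{light traffic} ($c\to\infty$). Under mild conditions the rescaled workload then converges to that of a queue with self-similar input; see \cite{KBZ} for L\'evy input in heavy traffic, and \cite{DKoM} for Gaussian input in both regimes.

Networks of such buffers are much harder. The joint stationary law is known for L\'evy-driven tandems and trees with ordered rates \cite{DDR,DKM}, and already for two nodes with subordinator inputs it has a product form only in trivial cases \cite{Kel}. The classical heavy-traffic theory applies one normalization to all nodes and arrives at a reflected process in the orthant. Convergence of stationary laws is proved in \cite{GZ,BL} for Brownian limits and in \cite{Maj} for fractional Brownian limits of feedforward networks, and limits with jumps are treated at process level in \cite{W01,W02}. When the sources scale differently, a common normalization retains only the dominant ones and sends part of the network to zero.

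More recent work obtains product forms by separating the loads. Dai, Glynn and Xu \cite{DGX} show that the stationary queue lengths of a generalized Jackson network become independent if the spare capacities vanish at widely different speeds; see \cite{GCDG} for reflected Brownian motion and \cite{CDG} for process limits. D\c{e}bicki, Kriukov and Mandjes \cite{DKM} prove decoupling between groups of nodes, in light and heavy traffic, for a tree with ordered rates and a single spectrally positive L\'evy input; the two-node tandem in heavy traffic was studied in \cite{KBM}. Their proof expands an exact transform. For Gaussian input they obtain functional limit theorems \cite{DKMG}, and they point out in \cite{DKM} that passing from such theorems to stationary laws requires an interchange of limits.

In these works separated loads produce separated relaxation times. The relaxation time also depends on the source, however, as is visible in the normalization of \cite{DKM}. We therefore ask which nodes of a general network decouple when the sources are of different kinds, and on what scale each node lives.

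A tandem of two nodes shows what to expect. Let node $i$ have spare capacity $\mathfrak r_i\varepsilon$, with $\varepsilon\to0$, and its own input with self-similarity index $H_i$, where $H_1>H_2$. If $\mathfrak r_2<\mathfrak r_1$, node~2 is overloaded whenever node~1 is busy. Both workloads are then of order $\varepsilon^{-H_1/(1-H_1)}$ and are determined by the first source. If $\mathfrak r_2>\mathfrak r_1$, node~2 reaches equilibrium well within a typical busy period of node~1. It then behaves as an isolated queue with spare capacity $(\mathfrak r_2-\mathfrak r_1)\varepsilon$, its workload has the smaller order $\varepsilon^{-H_2/(1-H_2)}$, and the two nodes decouple.

\medskip

\noindent{\it Scope \& contribution ---}
Theorem~\ref{main} answers the question for every open routing matrix and for generic rates, under the assumptions of Subsection~\ref{sec:assumptions}. The sources with the longest relaxation time keep certain nodes busy, and these nodes overload certain others. Together they form the first cluster. The rest of the network sees this cluster as a set of servers that never idle, and the construction is repeated there. We prove that the rescaled stationary workloads of the clusters converge to independent and strictly positive limits. The theorem goes beyond the results above in three respects.
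\begin{itemize}
\item[$\circ$] Decoupling is obtained when all spare capacities are of the same order, and the exact order of every workload is identified. In this case the sources may also describe fluctuating service capacities.
\item[$\circ$] No transform or Markov property is needed. A functional limit theorem for each source, together with tightness for a \emph{single} queue, gives the interchange of limits for the whole network.
\item[$\circ$] Spare capacities of several orders are covered too, for external inputs that are asymptotically independent across time scales. For generic rates this extends the limit theorems of \cite{DKM} to merges, loops, several sources and two-sided jumps, and gives stationary counterparts of the Gaussian results of \cite{DKMG}.
\end{itemize}
Theorem~\ref{explicit} computes the limit of a cluster that is led by one external input. This applies to all clusters if the sources are external inputs with distinct indices. For L\'evy inputs of this kind we obtain a necessary and sufficient condition for decoupling. The limit of any other cluster is identified as the stationary law of a smaller network, which we do not compute.

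Two operations in our algorithm are familiar. Eliminating lightly loaded nodes and saturating overloaded ones belongs to the bottleneck analysis of \cite{GoM,CM}, and applying these operations in order of load is the idea behind \cite{DNR,DGX}. Here the order is set by the relaxation times of the sources, and the clusters have to be discovered along the way. The proof rests on the monotonicity and subadditivity of the reflection map, for which see \cite{KW}.

\medskip

\noindent{\it Outline ---}
Section~\ref{sec:model} describes the model and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} gives examples of sources and of networks. Theorem~\ref{main} is proved in Section~\ref{sec:proof}. The remaining proofs are collected in Appendix~\ref{sec:appendix}.

\section{Model, assumptions and notation}\label{sec:model}

We write $\sprod n=\{1,\dots,n\}$. Inequalities and absolute values of vectors are understood componentwise. Subvectors and submatrices are denoted by $x_B$ and $R_{BC}$, and $R_{BB}^{-1}$ means $(R_{BB})^{-1}$.

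\subsection{Model and assumptions}\label{sec:assumptions}
The routing matrix $P=(p_{il})$ is any substochastic $n\times n$ matrix with spectral radius less than one. Put $R=I-P^\top$, so that $R^{-1}\geqslant0$. For a c\`adl\`ag path $x$ with $x(0)\geqslant0$ there is a unique pair $(q,y)=(q[x],y[x])$ solving the Skorokhod problem
\begin{equation}\label{SP}
q=x+Ry\geqslant0,\qquad y\text{ is non-decreasing},\quad y(0)=0,\qquad \int q_i\,\td y_i=0\quad(i\in\sprod n);
\end{equation}
see \cite{HR} and \cite[Section 14.2]{W02}. Its static version is the complementarity problem
\begin{equation}\label{LCP}
z=x+Ry,\qquad z,y\geqslant0,\qquad \sprod{z,y}=0 .
\end{equation}
For every $x\in\R^n$ this has a unique solution, and $y$ is the least non-negative vector with $x+Ry\geqslant0$ \cite[Chapter 3]{CPS}. We write $z=\pi(x)$.

The network is driven by real-valued \emph{sources} $J_1,\dots,J_d$ through the net input
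\[
X_u(t)=\sum_{j=1}^d b_jJ_j(t)-R\,r(u)\,t,\qquad t\in\R .
\]
Here $u$ is a scaling parameter and $r(u)>0$ is the vector of \emph{rates}. As the sources are centered, $r_i(u)$ is the capacity of node $i$ minus its mean throughput. The vectors $b_j\in\R^n$ are fixed. We call source $j$ an \emph{external input} if $b_j\geqslant0$. For instance, the unit vector $b_j=e_i$ describes work entering at node $i$, whereas $b_j=Re_i$ describes fluctuations in the capacity of node $i$.

\begin{itemize}
\item[\textbf{P}:] The sources are independent c\`adl\`ag processes on $\R$ with stationary increments, $J_j(0)=0$, and $J_j(t)/t\to0$ almost surely as $t\to-\infty$.
\end{itemize}

Let $Q_u^T(t)$, $t\geqslant-T$, be the workload given by \eqref{SP} when the network starts empty at time $-T$, and put $Q_u^T=Q_u^T(0)$. As $T\to\infty$, this vector increases to a finite limit $Q_u=Q_u^\infty$ (see (S3) and Lemma~\ref{basic}(iv) below). This limit is the \emph{stationary workload}.

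\begin{itemize}
\item[\textbf{R}:] As $u\to\infty$, $r_i(u)/\varepsilon_i(u)\to\mathfrak r_i\in(0,\infty)$, where any two of the \emph{scales} $\varepsilon_i(\cdot)$ either coincide or have a ratio tending to $0$ or $\infty$. In heavy traffic all scales tend to $0$, and in light traffic all tend to $\infty$.
\end{itemize}

The next assumption concerns one source at a time. Put
\[
\overline S_j(c)=\sup_{t\geqslant0}\bigl(|J_j(-t)|-ct\bigr),
\]
the larger of the workloads of the single queues fed by $J_j$ and by $-J_j$. We use \textbf{H} in heavy traffic and \textbf{L} in light traffic.

\begin{itemize}
\item[\textbf{H}:] For each $j$ there is a function $\sigma_j$, regularly varying at $\infty$ with index $H_j\in(0,1)$, such that the following holds as $T\to\infty$.
\begin{itemize}
\item[(i)] $J_j(T\,\cdot)/\sigma_j(T)\Rightarrow Z_j$ in the $M_1$ topology on every interval $[-K,0]$. Here $Z_j$ is an $H_j$-self-similar c\`adl\`ag process on $\R$ with stationary increments, and the law of $Z_j(1)$ has no atoms.
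\item[(ii)] $\overline S_j\bigl(\sigma_j(T)/T\bigr)=\OP\bigl(\sigma_j(T)\bigr)$.
\end{itemize}
\item[\textbf{L}:] The same holds with regular variation at $0$ and $T\downarrow0$.
\end{itemize}

We take the $Z_j$ independent. Passing to an asymptotically equivalent function \cite[Section 1.8]{BGT}, we assume that $\sigma_j$ is continuous and strictly increasing, and that $\sigma_j(T)/T$ decreases strictly from $\infty$ to $0$. The \emph{relaxation time} $\gamma_j(c)$ is the solution $T$ of $\sigma_j(T)=cT$. It is decreasing in $c$, and regularly varying with index $-1/(1-H_j)$ in the regime considered.

Call source $j$ \emph{scale-mixing} if the following holds: whenever $T_1(u),\dots,T_k(u)$ tend to $\infty$ (to $0$ under \textbf{L}) and $T_{l+1}/T_l\to0$ for all $l$, the processes $J_j(T_l\,\cdot)/\sigma_j(T_l)$ converge jointly to independent copies of $Z_j$.

\begin{itemize}
\item[\textbf{N}:] Either all scales $\varepsilon_i$ coincide, or all sources are scale-mixing external inputs.
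\end{itemize}

It remains to say what generic means. For $B\subset\sprod n$, the \emph{$B$-network} has matrix $R_{BB}$ and net input $X_{u,B}$. It describes the nodes in $B$ when all other servers work permanently at full capacity. Its rate vector is
\[
r^B(u)=R_{BB}^{-1}\bigl(Rr(u)\bigr)_B=r_B(u)+R_{BB}^{-1}R_{BB^c}\,r_{B^c}(u).
\]
\begin{itemize}
\item[\textbf{G1}:] For no $B$ and $i\in B$ does $r^B_i(u)/\varepsilon_i(u)$ tend to $0$.
\item[\textbf{G2}:] The ratio $\gamma_j(\varepsilon_i(u))/\gamma_{j'}(\varepsilon_{i'}(u))$ tends to $0$ or $\infty$, unless $\sigma_j=\sigma_{j'}$ and $\varepsilon_i=\varepsilon_{i'}$.
\end{itemize}
Since $R_{BB}^{-1}R_{BB^c}\leqslant0$, the ratio in \textbf{G1} tends either to $-\infty$ or to $\mathfrak r_i$ minus a linear form in $\mathfrak r_{B^c}$. Thus \textbf{G1} holds for all $\mathfrak r$ outside finitely many hyperplanes. Assumption \textbf{G2} excludes accidental ties between relaxation times. It holds if all $\sigma_j$ coincide. It also holds if all scales coincide and any two of the $\sigma_j$ are equal or have different indices.

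\subsection{Notation: the clusters}\label{sec:algorithm}
Put $B_1=\sprod n$. Stage $k$ of the algorithm works in the $B$-network with $B=B_k$, and has three steps.

\smallskip

{\it The leaders ---} Let $\hat p_j=R_{BB}^{-1}|b_{j,B}|$, and let $N_j$ be its support. These are the nodes that source $j$ reaches by routes inside $B$. Call $j$ \emph{active} if $N_j\neq\varnothing$. If no source is active, put $m=k-1$ and stop. For active $j$, let $\eta_j$ be the asymptotically smallest of the scales $\varepsilon_i$, $i\in N_j$. The set $\Lambda$ of \emph{leaders} consists of the active sources for which $\gamma_j(\eta_j)$ is of the largest order. By \textbf{G2}, all leaders have the same $\sigma_j$ and the same scale $\eta_j=\eta$. The time scale and the space scale of the stage are
\[
\tau_k=\gamma_j(\eta),\qquad a_k=\eta\,\tau_k=\sigma_j(\tau_k)\qquad(j\in\Lambda).
\]

{\it The reduced network ---} Let $N=\bigcup_{j\in\Lambda}N_j$. Split $N$ into $E=\{i\in N:\varepsilon_i=\eta\}$ and the set $F=N\setminus E$ of faster nodes. For $x\in\R^N$ put $\Pi x=x_E-R_{EF}R_{FF}^{-1}x_F$, and define
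\[
\wt R=R_{EE}-R_{EF}R_{FF}^{-1}R_{FE},\qquad \wt b_j=\Pi\, b_{j,N},\qquad s=\lim_{u\to\infty}r^B_E(u)/\eta(u).
\]
Then $\wt R=I-\wt P^\top$, where $\wt P$ is the routing matrix on $E$ obtained by letting fluid pass through $F$ instantly. Note that
\begin{equation}\label{Pi}
\Pi\geqslant0,\qquad \Pi R_{NN}\,y=\wt R\,y_E\quad(y\in\R^N).
\end{equation}
The \emph{reduced network} has node set $E$, matrix $\wt R$ and net input $\sum_{j\in\Lambda}\wt b_jZ_j(t)-\wt Rs\,t$. Its stationary workload is denoted by $\wt Q^{(k)}$.

\smallskip

{\it The cluster ---} Let $D$ be the set of $i\in E$ with $\wt b_{j,i}\neq0$ for some $j\in\Lambda$, and let $C=E\setminus D$. Let $(z^\star,y^\star)$ solve \eqref{LCP} for the matrix $\wt R_{CC}$ and the vector $-(\wt Rs)_C$. Put
\[
A_k=D\cup\{i\in C:z_i^\star>0\},\qquad B_{k+1}=B_k\setminus A_k .
\]
Equivalently, solve the traffic equations $\lambda_D=s_D$ and $\lambda_i=\min\{s_i,(\wt P^\top\lambda)_i\}$ for $i\in C$, and add to $D$ the nodes whose inflow $(\wt P^\top\lambda)_i$ exceeds $s_i$.

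\smallskip

The following lemma, proved in Appendix~\ref{A1}, shows that the algorithm is well defined and stops after at most $n$ stages.

\begin{lem}\label{wellposed}
For $k\leqslant m+1$ and $i\in B_k$, the ratio $r_i^{B_k}(u)/\varepsilon_i(u)$ has a limit in $(0,\infty)$. Moreover, $A_k\neq\varnothing$ for $k\leqslant m$, and $\tau_{k+1}=o(\tau_k)$ for $k<m$. If all scales coincide, no source is a leader at two stages.
\end{lem}

If all scales coincide, then $F=\varnothing$ at every stage. The active sources are then taken in decreasing order of $H_j$ in heavy traffic, and in increasing order in light traffic.

\begin{example}\label{ex:three}
Take three nodes with $p_{12}=p_{13}=p_{31}=\frac12$, $p_{23}=1$ and no other routes, so that there is a merge and a loop. Let $b_j=e_j$ for $j=1,2,3$, let $r=(10,2,6)^\top\varepsilon$ with $\varepsilon\to0$, and suppose $H_2>H_1>H_3$. The first leader is source~2. The traffic equations give $\lambda=(\frac43,2,\frac83)^\top$, so no other node is overloaded and $A_1=\{2\}$. The $\{1,3\}$-network has rates $(\frac{26}3,\frac{10}3)^\top\varepsilon$ and is led by source~1. Saturating node~1 gives node~3 the inflow $\frac{13}3>\frac{10}3$. Hence $A_2=\{1,3\}$, and source~3 plays no role in the limit. \hfill$\Diamond$
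\end{example}

\section{Main results}\label{sec:main}

The first theorem covers both regimes.

\begin{theo}\label{main}
Assume {\rm\textbf{P}}, {\rm\textbf{R}}, {\rm\textbf{N}}, {\rm\textbf{G1}} and {\rm\textbf{G2}}, together with {\rm\textbf{H}} in heavy traffic or {\rm\textbf{L}} in light traffic. Then, as $u\to\infty$,
\[
\left(\frac{Q_{u,A_1}}{a_1(u)},\dots,\frac{Q_{u,A_m}}{a_m(u)}\right)\ \Rightarrow\ \left(\wt Q^{(1)}_{A_1},\dots,\wt Q^{(m)}_{A_m}\right),
\]
where the $m$ vectors on the right are independent and all their coordinates lie in $(0,\infty)$ almost surely. For large $u$, the workloads of the nodes in $B_{m+1}$ are zero.
\end{theo}

The proof is given in Section~\ref{sec:proof}. Now consider a stage $k$ whose only leader is an external input $j$. Let $\wt\pi$ be the map defined by \eqref{LCP} for $\wt R$, and put
\[
z(\xi)=\wt\pi\bigl(\xi\,\wt b_j-\wt Rs\bigr),\qquad S_j(c)=\sup_{t\geqslant0}\bigl(-Z_j(-t)-ct\bigr).
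\]
Thus $z(\xi)$ is the vector of growth rates of the buffers if the source sends at the constant rate $\xi$, and $S_j(c)$ is the stationary workload of a single queue fed by $Z_j$.

\begin{theo}\label{explicit}
Under the assumptions of Theorem~\ref{main}, suppose that the only leader of stage $k$ is an external input $j$.
\begin{itemize}
\item[(i)] There are $0<c_1<\dots<c_M$ and vectors $v_1,\dots,v_M$, with $M\leqslant|A_k|$, such that
\[
z(\xi)=\sum_{l=1}^Mv_l\,(\xi-c_l)^+\qquad\text{and}\qquad \wt Q^{(k)}=\sum_{l=1}^Mv_l\,S_j(c_l).
\]
\item[(ii)] If $Z_j$ is a stable L\'evy process, then for $\omega\geqslant0$
\begin{equation}\label{LST}
\E\,e^{-\sprod{\omega,\wt Q^{(k)}}}=\exp\left(-\int_0^\infty\E\Bigl[1-e^{-t\sprod{\omega,\,z(Z_j(t)/t)}}\Bigr]\frac{\td t}t\right),
\end{equation}
and no two coordinates of $\wt Q^{(k)}_{A_k}$ are independent.
\item[(iii)] If moreover $\log\E\,e^{-xZ_j(1)}=\mathfrak Cx^\alpha$ for $x\geqslant0$, then \eqref{LST} equals
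\[
\prod_{l=1}^M\frac{\Xi_l(\kappa_l,\delta_l)}{\Xi_l(\kappa_l,\delta_{l-1})},\qquad\text{where}\quad \Xi_l(x,y)=c_l\,\frac{\psi_l^{-1}(x)-y}{x-\psi_l(y)} .
\]
Here $\psi_l(y)=c_ly+\mathfrak Cy^\alpha$, $\kappa_l=\sprod{\omega,z(c_l)}$, $\delta_l=\sprod{\omega,v_1+\dots+v_l}$ and $\delta_0=0$, and $\Xi_l$ is extended by continuity.
\end{itemize}
\end{theo}

The proof is in Appendix~\ref{A5}. If the indices $H_j$ are distinct, every stage has one leader. The two theorems therefore give the following criterion.

\begin{korr}\label{iff}
In addition to the assumptions of Theorem~\ref{main}, let the sources be external L\'evy inputs with distinct indices. Then the rescaled workloads of two nodes outside $B_{m+1}$ are asymptotically independent if and only if the nodes lie in different clusters.
\end{korr}

\begin{remark}
Assumption \textbf{G1} is used only for the sets $B_k$, but it cannot be dropped. Take the tandem of the introduction with $\mathfrak r_1=\mathfrak r_2=1$. The second workload is non-increasing in $r_2$. Comparing with $\mathfrak r_2=1\pm\theta$, applying the two theorems and letting $\theta\downarrow0$, we find
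\[
\frac{Q_{u,2}}{\varepsilon\gamma_1(\varepsilon)}\to0\qquad\text{and}\qquad\frac{Q_{u,2}}{\varepsilon\gamma_2(\varepsilon)}\to\infty
\]
in probability. So intermediate scales appear on the excluded hyperplanes. We do not determine the limits there. \hfill$\Diamond$
\end{remark}

\begin{remark}
Scale-mixing is used only for sources that lead more than one stage, and it cannot be dropped either. Feed a two-node tandem with $r_2=o(r_1)$ by a Brownian motion multiplied by an independent, non-constant random variable $\chi>0$. The two limits are $\chi^2$ times independent exponential variables, and so they are dependent. \hfill$\Diamond$
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Examples of sources}\label{sec:sources}
The following two classes of sources satisfy \textbf{P} and the stated one of \textbf{H} and \textbf{L}, and they are scale-mixing. This is verified in Appendix~\ref{A6}. Independent sources from both classes may be used in the same network.

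\medskip

{\it L\'evy processes ---} Let $J$ be a L\'evy process with mean zero and jumps of either sign. Suppose that $J(T)/\sigma(T)$ converges to a non-degenerate strictly $\alpha$-stable law, where $\alpha\in(1,2]$ and $\sigma$ is regularly varying with index $H=1/\alpha$. Convergence as $T\to\infty$ gives \textbf{H}, and convergence as $T\downarrow0$ gives \textbf{L}. A finite positive variance suffices for \textbf{H}, and a Brownian component suffices for \textbf{L}.

\medskip

{\it Gaussian processes ---} Let $J$ be a centered continuous Gaussian process with stationary increments. Suppose that its standard deviation function is positive on $(0,\infty)$ and regularly varying at $0$ and at $\infty$, with both indices in $(0,1)$. Then \textbf{H} and \textbf{L} hold, and the limits are fractional Brownian motions.

\subsection{Examples of networks}
Throughout this subsection the sources satisfy \textbf{P}, and \textbf{H} or \textbf{L} as appropriate.

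\medskip

{\it A product form without separated loads ---} Let every node have its own input, so that $d=n$ and $b_j=e_j$. Let $r=\varepsilon\mathfrak r$, where all coordinates of $R\mathfrak r$ are positive. Suppose that $H_1>\dots>H_n$ in heavy traffic, or $H_1<\dots<H_n$ in light traffic. Then $\mathfrak r^B=R_{BB}^{-1}(R\mathfrak r)_B$ is positive for every $B$, so \textbf{G1} holds. At each stage $\wt Rs\geqslant(R\mathfrak r)_E>0$, whence $z^\star=0$ and $A_k=\{k\}$. Therefore
\[
\left(\frac{Q_{u,k}}{\varepsilon\gamma_k(\varepsilon)}\right)_{k\in\sprod n}\Rightarrow\bigl(S_k(\rho_k)\bigr)_{k\in\sprod n},\qquad \rho_k=\frac{\mathfrak r^{B_k}_k}{(R_{B_kB_k}^{-1})_{kk}},\quad B_k=\{k,\dots,n\},
\]
where the value of $\rho_k$ is read off from \eqref{yform} below. All $n$ workloads become independent, for any routing. For spectrally positive stable limits the marginals are of Mittag-Leffler type, with transforms $(1+\mathfrak C_k\omega^{\alpha_k-1}/\rho_k)^{-1}$.

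\medskip

{\it A network with a merge and a loop ---} For the network of Example~\ref{ex:three}, the heavy-traffic limit depends as follows on the order of the three indices, which we assume distinct. A coordinate expressed through $S_j$ has been divided by $\varepsilon\gamma_j(\varepsilon)$.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|c|c|c}
Order & Clusters & Node 1 & Node 2 & Node 3\\ \hline
$H_1>H_2,H_3$ & $\{1,2,3\}$ & $S_1(7)$ & $\frac23S_1(2)-\frac16S_1(5)-\frac12S_1(7)$ & $\frac12(S_1(5)-S_1(7))$\\
$H_2>H_1>H_3$ & $\{2\},\{1,3\}$ & $S_1(7)$ & $S_2(\frac43)$ & $\frac12(S_1(5)-S_1(7))$\\
$H_2>H_3>H_1$ & $\{2\},\{3\},\{1\}$ & $S_1(7)$ & $S_2(\frac43)$ & $S_3(\frac52)$\\
$H_3>H_1>H_2$ & $\{3\},\{1,2\}$ & $S_1(7)$ & $\frac12(S_1(1)-S_1(7))$ & $S_3(3)$\\
$H_3>H_2>H_1$ & $\{3\},\{2\},\{1\}$ & $S_1(7)$ & $S_2(\frac12)$ & $S_3(3)$
\end{tabular}
\end{center}

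\medskip

{\it Separated loads ---} If all scales are different, \textbf{G1} is automatic and $E$ is a single node at every stage. Under \textbf{N} and \textbf{G2} the limit is then a product of single-queue laws. For independent Brownian inputs this is the exponential product form of \cite{GCDG}. For the trees of \cite{DKM} there is one source and \textbf{G2} is automatic. Under \textbf{G1} the clusters are then the groups of nodes with equal scales, as found there.

\section{Proof of Theorem~\ref{main}}\label{sec:proof}

We use three known properties of \eqref{SP}. For the first two see \cite[Section 14.2]{W02}, and for the third see \cite{KW}. Positive entries $p_{ii}$ cause no difficulty, as they can be removed by rescaling $y_i$.
\begin{itemize}
\item[(S1)] $y[x]$ is the least non-negative, non-decreasing c\`adl\`ag path $y$ with $x+Ry\geqslant0$.
\item[(S2)] The map $x\mapsto q[x]$ is Lipschitz in the supremum norm, with a constant depending only on $P$.
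\item[(S3)] If $x'-x$ is non-negative and non-decreasing, then $q[x']\geqslant q[x]$.
\end{itemize}
Put $w[x]=R^{-1}q[x]=R^{-1}x+y[x]\geqslant0$, and let $\iota(t)=t$. The next three lemmas are proved in Appendices~\ref{A2}--\ref{A4}.

\begin{lem}\label{basic}
\begin{itemize}
\item[(i)] The map $w$ is subadditive and positively homogeneous, and $w[x-Rr\iota]$ is non-increasing in the vector $r$.
\item[(ii)] For $B\subset\sprod n$, the workload $q_B(t)$ is at most that of the $B$-network with input $x_B$. If all nodes outside $B$ are non-empty throughout $[t_0,t]$, then $q_B(t)$ is at least the workload of the $B$-network started empty at $t_0$.
\item[(iii)] At every time, $q(t)=\pi\bigl(q(t-)+x(t)-x(t-)\bigr)$. If $x(t)=x(0)+g(t)v$ for a vector $v$ and a continuous non-decreasing $g$ with $g(0)=0$, then $(q(t),y(t))$ solves \eqref{LCP} for $x(t)$.
\item[(iv)] Let $x=\sum_jb_jf_j-Rr\iota$ with $f_j(0)=0$, and let $\hat p_j=R^{-1}|b_j|$. If $c_j\geqslant0$ and $\sum_jc_j\hat p_j\leqslant r$, then
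\[
w[x](t)\leqslant\sum_j\hat p_j\sup_{0\leqslant t'\leqslant t}\bigl(|f_j(t)-f_j(t')|-c_j(t-t')\bigr).
\]
\end{itemize}
\end{lem}

\begin{lem}\label{fast}
Consider a network with matrix $R$ on the disjoint union $N=E\cup F$, and define $\wt R$ and $\wt b_j$ as in Subsection~\ref{sec:algorithm}. Suppose that $F=\varnothing$ or that all $b_j\geqslant0$. Let $s^u_E\to s$, and let $s_i^u\to\infty$ for $i\in F$. Let $f_j^u\to f_j$ in $M_1$ on $[0,K]$, where all paths start at $0$, and the $f_j$ are continuous at $K$ and have no common jumps. Then
\[
q\Bigl[\sum_jb_jf_j^u-Rs^u\iota\Bigr](K)\to\bigl(\wt q(K),0\bigr)\in\R^E\times\R^F,
\]
where $\wt q$ solves \eqref{SP} for the matrix $\wt R$ and the path $\sum_j\wt b_jf_j-\wt Rs\iota$.
\end{lem}

\begin{lem}\label{positive}
For $k\leqslant m$ and $i\in A_k$, we have $\wt Q_i^{(k)}>0$ almost surely.
\end{lem}

Until the last step of the proof we fix a stage $k\leqslant m$ and work in the $B_k$-network. We write $R$, $r$, $Q$, $A$, $\tau$ and $a$ for its matrix, rates, workload, cluster and scales, and $\Sigma$ for its set of active sources. All asymptotic statements refer to $u\to\infty$, and $u$ is taken large enough that $r>0$.

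For $\Gamma\subset\Sigma$, $\theta>0$ and $T\in(0,\infty]$, let $W^T[\Gamma,\theta]$ be the vector $R^{-1}Q^T$ in the network that keeps only the sources in $\Gamma$ and has rates $\theta r$. We write $-\Gamma$ if the signs of these sources are reversed. By (S3), these vectors are non-decreasing in $T$. Since $1-\theta=(1-2\theta)+2\theta\cdot\frac12$, Lemma~\ref{basic}(i) gives
\begin{equation}\label{convex}
W^T[\Gamma,1-\theta]\leqslant W^T[\Gamma,1]+2\theta\,W^\infty[\Gamma,\tfrac12],\qquad 0<\theta\leqslant\tfrac12 .
\end{equation}

\medskip

\noindent{\it --- A priori bounds.}
By Lemma~\ref{wellposed} there is a constant $c>0$ with $\sum_{j\in\Sigma}c\,\eta_j\hat p_j\leqslant r$ for large $u$. Lemma~\ref{basic}(iv), part (ii) of \textbf{H} or \textbf{L}, and the regular variation of $\gamma_j$ give, for fixed $\theta$,
\begin{equation}\label{envelope}
W^\infty[\pm\Gamma,\theta]\leqslant\sum_{j\in\Gamma}\hat p_j\,\overline S_j(c\theta\eta_j),\qquad \overline S_j(c\theta\eta_j)=\OP\bigl(\eta_j\gamma_j(\eta_j)\bigr).
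\end{equation}
In particular, $W^\infty[\Lambda,\theta]$ is $\OP(a)$ and vanishes outside $N$.

Let $V$ consist of $A$ and of the nodes $l\in B_k$ with $p_{li}>0$ for some $i\in A$. For $W=R^{-1}Q$ we have
\begin{equation}\label{QW}
Q_i=W_i-\sum_{l\in V}p_{li}W_l,\qquad i\in A .
\end{equation}
If source $j$ reaches $V$, it reaches $A$, where all scales equal $\eta$. For such a source and large $u$,
\begin{equation}\label{reach}
\eta_j\leqslant\eta,\qquad\gamma_j(\eta_j)\leqslant\tau,\qquad\text{and}\quad\gamma_j(\eta_j)=o(\tau)\ \text{ if }j\notin\Lambda .
\end{equation}
With $\Lambda'=\Sigma\setminus\Lambda$, it follows from \eqref{envelope} that
\begin{equation}\label{orders}
W_V^\infty[\Sigma,\theta]=\OP(a),\qquad W_V^\infty[\pm\Lambda',\theta]=\oP(a).
\end{equation}

\medskip

\noindent{\it --- Removing the other sources.}
Assign a fraction $\theta$ of the rates to the sources in $\Lambda'$. Subadditivity gives
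\begin{align*}
W^T[\Sigma,1]&\leqslant W^T[\Lambda,1-\theta]+W^\infty[\Lambda',\theta],\\
W^T[\Lambda,1]&\leqslant W^T[\Sigma,1-\theta]+W^\infty[-\Lambda',\theta].
\end{align*}
By \eqref{convex}, for every $T\in(0,\infty]$,
\[
\bigl|W^T[\Sigma,1]-W^T[\Lambda,1]\bigr|\leqslant2\theta\bigl(W^\infty[\Sigma,\tfrac12]+W^\infty[\Lambda,\tfrac12]\bigr)+W^\infty[\Lambda',\theta]+W^\infty[-\Lambda',\theta].
\]
Use \eqref{orders}, and let first $u\to\infty$ and then $\theta\downarrow0$. For any choice of $T=T(u)$ we obtain
\begin{equation}\label{step1}
W_V^T[\Sigma,1]-W_V^T[\Lambda,1]=\oP(a).
\end{equation}

\medskip

\noindent{\it --- Removing the remote past.}
Keep only the leaders, and fix $K>0$ and $\theta\leqslant\frac12$. Let $W'$ be $R^{-1}$ times the stationary workload at time $-K\tau$. It has the same law as $W^\infty[\Lambda,1]$. Since $r_l/\eta$ is bounded away from zero for $l\in N$, the event $\Omega=\{W'\leqslant\theta K\tau r\}$ satisfies
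\begin{equation}\label{Omega}
\lim_{K\to\infty}\liminf_{u\to\infty}\Prob(\Omega)=1 .
\end{equation}
For $K\tau<T<\infty$, write the net input on $[-T,0]$ as $x^1+x^2$. The path $x^1$ follows the net input until time $-K\tau$ and then has the constant slope $-\theta Rr$. The path $x^2$ vanishes until $-K\tau$ and then follows the net input for the rates $(1-\theta)r$.

Let $q'$ be the workload produced by $x^1$ at time $-K\tau$. By Lemma~\ref{basic}(iii), its workload at time $0$ is $\pi(q'-\theta K\tau Rr)$. On $\Omega$ this is zero, because $R^{-1}q'\leqslant W'$, so that $z=0$ and $y=\theta K\tau r-R^{-1}q'\geqslant0$ solve \eqref{LCP}. Subadditivity now gives $W^T[\Lambda,1]\leqslant W^{K\tau}[\Lambda,1-\theta]$ on $\Omega$. By \eqref{convex},
\begin{equation}\label{step2}
0\leqslant W^T[\Lambda,1]-W^{K\tau}[\Lambda,1]\leqslant2\theta\,W^\infty[\Lambda,\tfrac12]\qquad\text{on }\Omega,\text{ for all }T\in[K\tau,\infty].
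\end{equation}

Put $U^K_{u,k}=a^{-1}\bigl(RW^{K\tau}[\Lambda,1]\bigr)_A$. For random vectors $\zeta_u$, we write $\zeta_u\approx U_k$ if
\[
\lim_{K\to\infty}\limsup_{u\to\infty}\Prob\bigl(\|\zeta_u-U^K_{u,k}\|>\delta\bigr)=0\qquad\text{for every }\delta>0 .
\]
Combine \eqref{QW} with \eqref{step1}--\eqref{step2}, and let $u\to\infty$, $K\to\infty$ and $\theta\downarrow0$, in this order. This gives
\begin{equation}\label{approx}
Q^T_A/a\approx U_k\qquad\text{whenever }T=T(u)\in(0,\infty]\text{ and }T/\tau\to\infty .
\end{equation}

\medskip

\noindent{\it --- The limit of one cluster.}
No route inside $B_k$ leaves $N$. Hence, if only the leaders are kept, \eqref{SP} is solved by taking $q_i=0$ and $y_i=r_i\iota$ outside $N$, while the nodes in $N$ form a network with matrix $R_{NN}$ and rates $r_N$. After time is divided by $\tau$ and space by $a$, this network has sources $J_j(\tau\,\cdot)/\sigma_j(\tau)$ and rates $r_N/\eta$. These rates tend to $s$ on $E$ and to infinity on $F$.

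Each $Z_j$ is almost surely continuous at any fixed time, since it is c\`adl\`ag with stationary increments. By independence, the $Z_j$ have no common jumps. Lemma~\ref{fast} and the Skorokhod representation theorem therefore give
\begin{equation}\label{finite}
a^{-1}\bigl(RW^{K\tau}[\Lambda,1]\bigr)_E\Rightarrow\wt Q^{(k),K},
\end{equation}
where $\wt Q^{(k),K}$ is the workload at time $0$ of the reduced network started empty at $-K$. The left side is bounded by a multiple of $\|W^\infty[\Lambda,1]\|/a$, which is $\OP(1)$ and does not depend on $K$. So the increasing limit $\wt Q^{(k)}$ of $\wt Q^{(k),K}$ is finite. By \eqref{approx} and \cite[Theorem 3.2]{Bil},
\begin{equation}\label{one}
Q^T_A/a\Rightarrow\wt Q_A^{(k)}\qquad\text{whenever }T/\tau\to\infty .
\end{equation}

\medskip

\noindent{\it --- The cluster stays busy.}
Later clusters can live on scales much smaller than $a$, so an error of size $\oP(a)$ would be too large for them. We show that, with high probability, the nodes in $A$ do not idle at all during the period that matters to those clusters.

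Let $k<m$ and $T'=(\tau_k\tau_{k+1})^{1/2}$. Then $T'=o(\tau)$, and $T'$ tends to $\infty$ in heavy traffic and to $0$ in light traffic. We claim that, for finite $T$ with $T/\tau\to\infty$,
\begin{equation}\label{busy}
\Prob\bigl(Q_i^T(t)>0\text{ for all }i\in A\text{ and }t\in[-T',0]\bigr)\to1 .
\end{equation}
The vector $Q^T(-T')$ has the same law as $Q^{T-T'}$. By \eqref{one} and Lemma~\ref{positive}, $Q_A^T(-T')/a$ has a strictly positive limit in distribution. It thus suffices to show that no $Q_i^T$ with $i\in A$ falls more than $\oP(a)$ below its value at $-T'$ during $[-T',0]$.

Put $W(t)=R^{-1}Q^T(t)$, and let $\Delta_j$ be the oscillation of $J_j$ over $[-T',0]$. For $t$ in this interval,
\begin{equation}\label{osc}
-\sum_j\hat p_j\Delta_j-rT'\ \leqslant\ W(t)-W(-T')\ \leqslant\ \sum_j\hat p_j\Delta_j .
\end{equation}
The lower bound holds because $w=R^{-1}x+y$ with $y$ non-decreasing. For the upper bound, split the net input at time $-T'$, and use subadditivity and Lemma~\ref{basic}(iv) with all $c_j=0$.

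The functional limit theorem and regular variation give $\Delta_j=\OP(\sigma_j(T'))=\oP(\sigma_j(\tau))$. If $j$ reaches $V$, then \eqref{reach} and the monotonicity of $\sigma_j(t)/t$ give $\sigma_j(\tau)\leqslant\eta_j\tau\leqslant a$. Also, $r_iT'=o(a)$ for $i\in A$. In \eqref{QW}, apply the lower bound of \eqref{osc} to the first term and the upper bound to each $W_l$ in the sum. This proves \eqref{busy}.

\medskip

\noindent{\it --- Combining the stages.}
Write $Q^{k,T}$ for the vector $Q^T$ of the $B_k$-network. Fix $l\leqslant m$. We prove by downward induction on $k\leqslant l$ that
\begin{equation}\label{induction}
Q^{k,T}_{A_l}/a_l\approx U_l\qquad\text{whenever }T\in(0,\infty]\text{ and }T/\tau_k\to\infty .
\end{equation}
For $k=l$ this is \eqref{approx}. Let $k<l$. By \eqref{busy} and Lemma~\ref{basic}(ii), with probability tending to one,
\[
Q^{k+1,T'}\ \leqslant\ Q^{k,T}_{B_{k+1}}\ \leqslant\ Q^{k+1,\infty}.
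\]
By monotonicity in $T$, this also holds if $T$ takes the value $\infty$. Since $T'/\tau_{k+1}\to\infty$, the induction hypothesis applies to both bounds, and \eqref{induction} follows. Taking $k=1$ and $T=\infty$, we get $Q_{u,A_l}/a_l\approx U_l$ for every $l\leqslant m$.

The vector $U^K_{u,l}$ is a function of the leaders of stage $l$, rescaled by $\tau_l$. Over all stages, these rescaled processes converge jointly to independent limits. For different sources this follows from \textbf{P}. If a source leads several stages, it follows from Lemma~\ref{wellposed} and scale-mixing. Hence \eqref{finite} holds jointly over the stages, with independent limits. Letting $K\to\infty$ and using \cite[Theorem 3.2]{Bil} again, we obtain the convergence in Theorem~\ref{main}. Positivity of the limit is Lemma~\ref{positive}.

Finally, the $B_{m+1}$-network has no active source, and its rates are positive for large $u$. It is therefore empty, and Lemma~\ref{basic}(ii) gives $Q_{u,B_{m+1}}=0$. \QED

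\appendix
\section{}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{wellposed}}\label{A1}
The claim about the rates holds for $B_1$ by \textbf{R}. Suppose it holds for $B=B_k$, where $k\leqslant m$, and put $A=A_k$ and $B'=B_{k+1}$.

Let $j\in\Lambda$. If all scales coincide, then $F=\varnothing$ and $D$ contains the support of $b_{j,B}$. So $D\neq\varnothing$, and $j$ is inactive at all later stages. Otherwise $b_j\geqslant0$. A route inside $B$ from the support of $b_j$ to $E$ then first meets $E$ at a node $i$ with $\wt b_{j,i}>0$. Hence $D\neq\varnothing$, and in $B'$ source $j$ reaches only nodes of $F$. If it remains active, its new relaxation time is therefore $o(\tau_k)$. For $j\notin\Lambda$ the set $N_j$ can only shrink, so its relaxation time remains $o(\tau_k)$. This proves all claims except the one about the rates in $B'$.

From $R_{BB}r^B=(Rr)_B$ we get
\begin{equation}\label{update}
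r^{B'}=r^B_{B'}+R_{B'B'}^{-1}R_{B'A}\,r^B_A .
\end{equation}
For $i\in B\setminus N$ the correction term vanishes, as $i$ cannot be reached from $A$ inside $B$. For $i\in F$ it is $O(\eta)=o(\varepsilon_i)$. It remains to treat $i\in E\setminus A$.

Define $\lambda\in\R^B$ by $\lambda_D=s_D$, $\lambda_C=s_C-y^\star$, $\lambda_F=-R_{FF}^{-1}R_{FE}\lambda_E$, and $\lambda=0$ outside $N$. By complementarity, $\lambda_A=s_A$. The vector $R_{BB}\lambda$ vanishes on $F$ and outside $N$, and on $C$ it equals $(\wt R\lambda_E)_C=-z^\star$. So it vanishes on $B'$, which means that $\lambda_{B'}=-R_{B'B'}^{-1}R_{B'A}s_A$. By \eqref{update},
\[
r_i^{B'}/\eta\to s_i-\lambda_i=y_i^\star\geqslant0,\qquad i\in E\setminus A .
\]
By \textbf{G1}, this limit is positive. \QED

\subsection{Proof of Lemma~\ref{basic}}\label{A2}
(i) The path $y[x]+y[x']$ is admissible in (S1) for $x+x'$, which gives subadditivity. Homogeneity follows from uniqueness. The last claim follows from subadditivity, since $w[-Rh\iota]=0$ for $h\geqslant0$.

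(ii) The pair $(q_B,y_B)$ solves \eqref{SP} for $R_{BB}$ and the path $x_B+R_{BB^c}y_{B^c}$. The second term is non-increasing, and it is constant while the nodes outside $B$ are non-empty. Both claims follow from (S3), the second after restarting the problem at $t_0$.

(iii) The first claim is \eqref{SP} at a single time. For the second, let $\hat y(h)$ be the vector $y$ in \eqref{LCP} for $x(0)+hv$. By the least element property, $\hat y$ is convex on $\R$, and hence continuous. It is non-negative and vanishes at $0$, so it is non-decreasing for $h\geqslant0$. Thus $\pi(x(\cdot))$ and $\hat y\circ g$ satisfy all conditions in \eqref{SP}.

(iv) Let $S_j^\pm=\pm f_j-c_j\iota+L_j^\pm$ be the one-dimensional reflections of $\pm f_j-c_j\iota$, and let $b_j^\pm$ be the positive and negative parts of $b_j$. The path
\[
y=\sum_jR^{-1}\bigl(b_j^+L_j^++b_j^-L_j^-\bigr)+\Bigl(r-\sum_jc_j\hat p_j\Bigr)\iota
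\]
is non-decreasing, and $x+Ry=\sum_j(b_j^+S_j^++b_j^-S_j^-)\geqslant0$. By (S1), $w[x]\leqslant\sum_j\hat p_j\max(S_j^+,S_j^-)$, which is the claim. \QED

\subsection{Proof of Lemma~\ref{fast}}\label{A3}
{\it --- Convergent rates.} We first check that $x\mapsto q[x](K)$ is Lipschitz for the strong $M_1$ metric, using the parametrization idea of \cite{W01}. Let $(\chi,\phi)$ be a continuous parametrization by $[0,1]$ of the completed graph of $x$, with time component $\phi$. Let $(\hat q,\hat y)$ solve \eqref{SP} for $\chi$, and put $\varrho(t)=\max\{h:\phi(h)=t\}$. Then $\chi\circ\varrho=x$.

We claim that $(\hat q\circ\varrho,\hat y\circ\varrho)$ solves \eqref{SP} for $x$. Only the last condition needs proof, and it reads $\int\hat q_i(\varrho(\phi(h)))\,\td\hat y_i(h)=0$. Outside the intervals on which $\phi$ is constant, we have $\varrho(\phi(h))=h$, so there is no contribution. On such an interval $\chi$ moves monotonically along a segment. By Lemma~\ref{basic}(iii), if $\hat y_i$ increases on it, then $\hat q_i$ vanishes at its right endpoint. This proves the claim. Hence $q[x](K)=q[\chi](1)$, and (S2) gives the Lipschitz property.

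Addition is continuous in the strong $M_1$ topology at paths without common jumps \cite[Section 12.7]{W02}. Therefore the workloads at time $K$ converge whenever the rates have finite limits. This settles the case $F=\varnothing$. From now on, all $b_j\geqslant0$.

\smallskip

{\it --- Fixed input.} Let $q^\beta$ be the workload for the inputs $f_j$ and the rates $s^\beta$, equal to $s$ on $E$ and to $\beta$ on $F$. We show that
\begin{equation}\label{beta}
q^\beta(K)\to(\wt q(K),0)\qquad\text{as }\beta\to\infty .
\end{equation}
The $f_j$ can be approximated uniformly by step functions that have no common jumps and no jump at $K$. The constant in (S2) does not depend on $\beta$, so it suffices to treat such step functions. By \eqref{Pi},
\begin{equation}\label{project}
\pi(x)_F=0\quad\text{implies}\quad\pi(x)_E=\wt\pi(\Pi x).
\end{equation}
We check inductively that, for large $\beta$, we have $\Pi q^\beta=\wt q$ just after each jump, and $q^\beta=(\wt q,0)$ just before each jump and at $K$.

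Over a period of length $h>0$ without jumps, a state $q$ moves to $z=\pi(q-hRs^\beta)$. From $R^{-1}z\geqslant0$ we get $y\geqslant hs^\beta-R^{-1}q$ in \eqref{LCP}. For large $\beta$ this is positive on $F$, so $z_F=0$. By \eqref{project}, $z_E=\wt\pi(\Pi q-h\wt Rs)$, as in the reduced network. An upward jump of a source causes no reflection in either network, so it preserves the relation $\Pi q^\beta=\wt q$. At a downward jump, $\pi$ is applied to a vector $x$ with $x_F\leqslant0$. Complementarity gives $\pi(x)\leqslant x^+$, so \eqref{project} applies again. This proves \eqref{beta}.

\smallskip

{\it --- Conclusion.} Let $x^u$ be the net input in the lemma, and put $q^u=q[x^u](K)$, $w^u=R^{-1}q^u$ and $w^*=R^{-1}(\wt q(K),0)$. By Lemma~\ref{basic}(i), lowering the rates on $F$ to $\beta$ can only increase $w^u$. The first step and \eqref{beta} then give $\limsup w^u\leqslant w^*$.

In the other direction, \eqref{Pi} shows that $y[x^u]_E$ is admissible in (S1) for the matrix $\wt R$ and the path $\Pi x^u=\sum_j\wt b_jf_j^u-\wt Rs_E^u\iota$. Since $w_E^u=\wt R^{-1}\Pi q^u$, the first step, applied to $\wt R$, gives $\liminf w_E^u\geqslant\wt R^{-1}\wt q(K)=w_E^*$. Hence $w_E^u\to w_E^*$. Moreover,
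\[
0\leqslant q_F^u\leqslant R_{FF}^{-1}q_F^u=w_F^u+R_{FF}^{-1}R_{FE}\,w_E^u,
\]
and the upper limit of the right side is at most $R_{FF}^{-1}(Rw^*)_F=0$. Thus $q_F^u\to0$. As $\Pi q^u=\wt Rw^u_E\to\wt q(K)$, the lemma follows. \QED

\subsection{Proof of Lemma~\ref{positive}}\label{A4}
Let $i\in D$ and $\zeta=\sum_{j\in\Lambda}\wt b_{j,i}Z_j$. This process has stationary increments and is self-similar with the common index $H\in(0,1)$ of the leaders. By independence, $\zeta(1)$ has no atoms. We first show that
\begin{equation}\label{rough}
\limsup_{h\downarrow0}\frac{-\zeta(-h)}h=\infty\qquad\text{almost surely}.
\end{equation}
Put $G(t)=\zeta(t)-\inf_{t'\leqslant t}\zeta(t')$. Its law does not depend on $t$ and is invariant under scaling, so $G(t)\in\{0,\infty\}$ almost surely. Whether $G(t)$ is finite does not depend on $t$. Hence on $\{G(0)=0\}$ we have $G(t)=0$ for all rational $t$, and the event $I$ that $\zeta$ is non-increasing occurs.

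The variables $(\zeta(l-1)-\zeta(l))\mathbf 1_I$, $l\geqslant1$, are non-negative and identically distributed. By concavity and self-similarity,
\[
\E\min\bigl(1,-\zeta(1)\mathbf 1_I\bigr)\leqslant\E\min\bigl(1,|\zeta(l)|/l\bigr)\to0\qquad(l\to\infty).
\]
So $\zeta(1)=0$ on $I$. Therefore $\Prob(I)=0$, and $G(0)>0$ almost surely. For $c,h_0,\beta>0$, self-similarity gives
\[
\Prob\Bigl(\sup_{0<h\leqslant h_0}\frac{-\zeta(-h)}h>c\Bigr)=\Prob\Bigl(\sup_{0<h\leqslant\beta h_0}\frac{-\zeta(-h)}h>c\beta^{H-1}\Bigr).
\]
As $\beta\to\infty$, the right side tends to $\Prob(G(0)>0)=1$. This proves \eqref{rough}.

Now let $(q,y)$ be the solution for the reduced network started empty at time $0$. By Lebesgue's differentiation theorem and Fubini's theorem, there is a deterministic $t>0$ at which $y$ is almost surely differentiable. For $i\in D$, as $h\downarrow0$,
\[
q_i(t)\geqslant q_i(t)-q_i(t-h)=\zeta(t)-\zeta(t-h)+O(h).
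\]
By \eqref{rough}, $q_i(t)>0$ almost surely. Since $q$ is almost surely continuous at $t$, all nodes of $D$ are non-empty on $[t-h,t]$ for some random $h>0$. The net input of the nodes in $C$ is linear, with slope $-(\wt Rs)_C$. Lemma~\ref{basic}(ii) and (iii) therefore give $q_C(t)\geqslant hz^\star$. So $q_i(t)>0$ for all $i\in A_k$. Finally, $q(t)$ has the same law as $\wt Q^{(k),t}$, and $\wt Q^{(k),t}\leqslant\wt Q^{(k)}$. \QED

\subsection{Proof of Theorem~\ref{explicit}}\label{A5}
We drop the tildes and the index $j$.

(i) Let $(z(\xi),y(\xi))$ solve \eqref{LCP} for $\xi b-Rs$. By (S3) and Lemma~\ref{basic}(iii), $z$ is non-decreasing. By the least element property, $y$ is convex and non-increasing. Since $s>0$, we have $z(\xi)=0$ for all sufficiently small positive $\xi$. Put $\xi_i=\sup\{\xi:z_i(\xi)=0\}$, and let $c_1<\dots<c_M$ be the distinct finite values among the $\xi_i$.

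Between consecutive values $c_l$, and beyond $c_M$, the support of $z$ is constant. There \eqref{LCP} is a non-singular linear system, so $z$ is affine. By continuity, $z(\xi)=\sum_lv_l(\xi-c_l)^+$ for some vectors $v_l$. Now $y(\xi)=s-\xi R^{-1}b+R^{-1}z(\xi)$, so convexity gives $R^{-1}v_l\geqslant0$. As $y$ is non-negative and non-increasing, its final slope is zero, which means $\sum_lv_l=b$. Consequently,
\begin{equation}\label{yform}
y(\xi)=y_\infty+\sum_lR^{-1}v_l\,(c_l-\xi)^+,\qquad y_\infty=s-\sum_lc_lR^{-1}v_l\geqslant0 .
\end{equation}
By definition, $v_{l,i}=0$ if $c_l<\xi_i$. If $\xi_i<\infty$, then $y_i$ vanishes on $(\xi_i,\infty)$, so $y_{\infty,i}=0$, and $(R^{-1}v_l)_i=0$ for $c_l>\xi_i$.

Since $\sum_lv_l=b$, for large $\xi$ we have $z_D(\xi)>0$. Then $y_D(\xi)=0$, and so $z_C(\xi)=z^\star$. Thus $\xi_i<\infty$ exactly when $i\in A_k$, and $M\leqslant|A_k|$.

For a c\`adl\`ag path $f$ with $f(0)=0$, let $S^l=f-c_l\iota+L^l$ be the one-dimensional reflection of $f-c_l\iota$. Then $S^1\geqslant\dots\geqslant S^M\geqslant S^{M+1}:=0$. We claim that
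\[
q=\sum_lv_lS^l,\qquad Y=y_\infty\iota+\sum_lR^{-1}v_l\,L^l
\]
solve \eqref{SP} for $bf-Rs\iota$. The equation $q=bf-Rs\iota+RY$ follows from \eqref{yform}, and $Y$ is non-decreasing. Summation by parts gives $q=\sum_l(v_1+\dots+v_l)(S^l-S^{l+1})$. This is non-negative, because $v_1+\dots+v_l$ is a slope of $z$. If $\xi_i=\infty$, then $q_i=0$. If $\xi_i=c_h$, then $q_i$ involves only the $S^l$ with $l\geqslant h$, and $Y_i$ involves only the $L^{l'}$ with $l'\leqslant h$. For such indices, $0\leqslant\int S^l\,\td L^{l'}\leqslant\int S^{l'}\,\td L^{l'}=0$. This proves the claim.

Apply the claim to the increments of $Z$ on $[-K,0]$, and let $K\to\infty$. The limits $S(c_l)$ are finite by Theorem~\ref{main} for a single node. This proves (i).

(ii) The process $-Z(-\,\cdot)$, made right-continuous, has the same law as $Z$, which has mean zero. The lengths and heights $(t,h)$ of the faces of the concave majorant of $Z$ on $[0,\infty)$ form a Poisson process on $(0,\infty)^2$ with intensity $t^{-1}\td t\,\Prob(Z(t)\in\td h)$; see \cite{PU} and \cite[Corollary 12]{GM}. For all $c>0$ simultaneously, $S(c)$ is the sum of $(h-ct)^+$ over the faces. By (i), the stationary workload is the sum of $t\,z(h/t)$ over the faces, and Campbell's formula gives \eqref{LST}.

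For $i,i'\in A_k$, formula \eqref{LST} yields
\[
\log\frac{\E\,e^{-Q_i-Q_{i'}}}{\E\,e^{-Q_i}\;\E\,e^{-Q_{i'}}}=\int_0^\infty\E\Bigl[\bigl(1-e^{-tz_i(Z(t)/t)}\bigr)\bigl(1-e^{-tz_{i'}(Z(t)/t)}\bigr)\Bigr]\frac{\td t}t .
\]
Both $z_i(\xi)$ and $z_{i'}(\xi)$ are positive for large $\xi$, and a stable law with index in $(1,2]$ has support $\R$. So the right side is positive, and $Q_i$ and $Q_{i'}$ are dependent.

(iii) By the Wiener--Hopf factorization \cite[Theorems VI.5 and VII.4]{Ber}, the joint transform of the location and the value of the supremum of $Z-c_l\iota$ is
\[
\exp\left(-\int_0^\infty\E\bigl[1-e^{-xt-y(Z(t)-c_lt)};\,Z(t)>c_lt\bigr]\frac{\td t}t\right)=\Xi_l(x,y),\qquad x,y\geqslant0 .
\]
For $\xi\in(c_l,c_{l+1}]$ we have $\sprod{\omega,z(\xi)}=\kappa_l+\delta_l(\xi-c_l)=\kappa_{l+1}+\delta_l(\xi-c_{l+1})$. The values of $Z(t)/t$ in this interval therefore contribute the factor $\Xi_l(\kappa_l,\delta_l)/\Xi_{l+1}(\kappa_{l+1},\delta_l)$ to \eqref{LST}. The values above $c_M$ contribute $\Xi_M(\kappa_M,\delta_M)$. Since $\Xi_1(\kappa_1,\delta_0)=\Xi_1(0,0)=1$, the formula follows. It is a quasi-product form in the sense of \cite{DDR}. \QED

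\subsection{Proofs for the examples of sources}\label{A6}
All asymptotics in $T$ refer to the regime considered.

\smallskip

{\it --- A criterion for tightness.} Under \textbf{P}, part (ii) of \textbf{H} or \textbf{L} follows from
\begin{equation}\label{moment}
\E\sup_{0\leqslant t\leqslant T}|J(-t)|=O(\sigma(T)).
\end{equation}
To see this, let $c=\sigma(T)/T$ and $K\geqslant1$. Unless $|J(-t)|>ct$ for some $t>KT$, we have $\overline S(c)\leqslant\sup_{t\leqslant KT}|J(-t)|$, which is $\OP(\sigma(T))$. Fix $H'\in(H,1)$. By Markov's inequality and Potter's bounds \cite[Theorem 1.5.6]{BGT}, such a $t$ exists in $[2^lKT,2^{l+1}KT]$ with probability at most a constant times $(2^lK)^{H'-1}$. In heavy traffic, sum over $l\geqslant0$ and take $K$ large. In light traffic, sum over the intervals contained in a fixed small interval $(0,t_0]$. The remaining times contribute $o(1)$, because $\sup_{t\geqslant t_0/2}|J(-t)|/t$ is finite and $c\to\infty$.

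\smallskip

{\it --- L\'evy processes.} Assumption \textbf{P} follows from the strong law. Convergence of the marginals implies functional convergence in $J_1$, and hence in $M_1$ \cite[Theorem 15.17]{Kal}. Let $v^2$ be the Gaussian coefficient of $J$ and $\nu$ its L\'evy measure, and put $h=\sigma(T)$. Convergence of the infinitely divisible laws of $J(T)/h$ implies \cite[Theorem 15.14]{Kal}
\[
T\Bigl(v^2+\int\min(x^2,h^2)\,\nu(\td x)\Bigr)=O(h^2).
\]
In particular $\nu(|x|>h)=O(1/\sigma^{-1}(h))$, and this bound is regularly varying with index $-\alpha<-1$. Karamata's theorem gives $T\int_{|x|>h}|x|\,\nu(\td x)=O(h)$. Separating the jumps larger than $h$ in absolute value, we get
\[
\E|J(T)|\leqslant\Bigl(Tv^2+T\int_{|x|\leqslant h}x^2\,\nu(\td x)\Bigr)^{1/2}+2T\int_{|x|>h}|x|\,\nu(\td x)=O(h).
\]
For a centered L\'evy process, $\E\sup_{t\leqslant T}|J(t)|\leqslant8\,\E|J(T)|$ \cite[Section 25]{Sato}. So \eqref{moment} holds.

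For scale-mixing, delete from the $l$-th rescaled process the increments of $J$ over $[-KT_{l+1},0]$. This changes it by $\oP(1)$, uniformly on $[-K,0]$. The modified processes depend on increments over disjoint intervals, so they are independent.

\smallskip

{\it --- Gaussian processes.} Let $\sigma$ be the standard deviation function. Potter's bounds at $0$ and at $\infty$ give constants $c,\beta>0$ with $\sigma(Tt)\leqslant c\,t^\beta\sigma(T)$ for all $T>0$ and $t\leqslant1$. Kolmogorov's criterion then gives \eqref{moment} for all $T>0$, and tightness of the rescaled processes in the uniform topology on compact intervals. Their covariances converge to that of fractional Brownian motion. Also, \eqref{moment} along $T=2^l$ and the Borel--Cantelli lemma give \textbf{P}.

For scale-mixing it suffices to show that the correlation of $J(T't')$ and $J(Tt)$ tends to zero when $T'=o(T)$ and $t,t'\neq0$ are fixed. Let $\mu$ be the spectral measure, so that $\sigma^2(t)=\int|e^{\mathrm itx}-1|^2\mu(\td x)$, and put $h=(TT')^{1/2}$. Averaging this formula over $[0,h]$ gives
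\[
\int\min(1,h^2x^2)\,\mu(\td x)=O(\sigma^2(h)).
\]
Split $J$ into two independent parts, with frequencies $|x|\leqslant1/h$ and $|x|>1/h$. The low-frequency part of $J(T't')$ has variance $O\bigl((T'/h)^2\sigma^2(h)\bigr)=o(\sigma^2(T'))$, as $H<1$. The high-frequency part of $J(Tt)$ has variance $O(\sigma^2(h))=o(\sigma^2(T))$, as $H>0$. The Cauchy--Schwarz inequality completes the proof. \QED

\end{document}
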